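# Zero-Error Ungrouping of Continuous Data by Acceptance-Rejection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $n$ observations from an unknown density on $[0,1]$ are recorded only as counts in $N$ classes. The density lies in a known Hölder ball of order $r$ and is bounded away from zero. We ask when the counts can be turned into raw data with *zero error*: the procedure may reject, but it may not give any set of outputs more probability than a raw sample would. Tail bounds, significance levels and coverage probabilities for raw data then carry over with no additive error. For equal classes, a sample of size $n-o(n)$ can be produced with vanishing rejection probability if and only if $N^{\max(r,2r-1)}/n\to\infty$. We also prove a zero-error version of Nussbaum's equivalence between density estimation and Gaussian white noise. Each experiment produces the other, at some fixed positive ratio of sample sizes and with vanishing rejection probability, if and only if $r>1$. Le Cam equivalence needs only $r>1/2$. For $r>1$ the best ratio is found in both directions.

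## 1. Introduction

Continuous measurements are recorded with finite precision, and often only a frequency table is published. Most statistical theory is written for raw observations, and the gap is usually closed one method at a time. Lindley (1950) and Tallis (1967) treated parametric maximum likelihood, and Hall (1982) treated the kernel density estimate. Guan (2015) treated maximum likelihood in the Bernstein polynomial model. For a density with an even number $r$ of derivatives, he used $n^{1/2+4/r}$ equal classes to make the grouping error negligible.

Guan's main tool is an acceptance-rejection argument, by which most of a sample from the true density is regarded as a sample from an approximating polynomial. He suggested that the argument should be useful for other approximate models. Its acceptance probabilities involve the unknown density, so it cannot be carried out on data. Here we ask for a version that can, and that runs in the opposite direction. It should start from the grouped data, propose a sample from an approximate model, and accept it as a sample from the true density. Such a procedure handles grouping for all statistical methods at once.

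Approximate simulation of one experiment by another is the subject of Le Cam's (1964) theory. Nussbaum (1996) proved that a sample from a Hölder density of order $r>1/2$, bounded away from zero, is asymptotically equivalent to Gaussian white noise. Brown and Zhang (1998) showed that the exponent $1/2$ is sharp. Carter (2002) and Brown et al. (2004) gave constructions that pass through grouped data. These results bound a total variation distance. They therefore say nothing about probabilities smaller than that distance, or about unbounded losses.

Exact simulation goes back to Blackwell (1953). Its large-sample theory was developed for finite parameter sets by Mu et al. (2021) and Farooq et al. (2024); see Li and Liu (2026) for sequential sampling. For a coin of unknown bias it is the Bernoulli factory problem of Keane and O'Brien (1994). Nacu and Peres (2005) and Holtz et al. (2011) studied that problem by means of polynomials with positive Bernstein coefficients. We know of no earlier zero-error comparison of grouped data, raw data and white noise over a Hölder ball.

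We find the number of equal classes needed for zero-error ungrouping at every smoothness $r>0$. For $r>1$ the condition is $N/n^{1/(2r-1)}\to\infty$. We then show that zero-error simulation between a sample and white noise, at proportional sample sizes, has critical smoothness $1$. For $1/2<r<1$ the two experiments are asymptotically equivalent, yet every zero-error procedure has worst-case rejection probability tending to one.

Section 2 gives the definitions and the algorithm. The results on grouped data are stated in Section 3, and those on white noise in Section 4. Section 5 contains some remarks, and the Appendix contains the proofs.

## 2. Zero-error simulation and the ungrouping algorithm

### 2.1 The model

Fix $r>0$ and $0<\delta<1<M$, and put $m=\lceil r\rceil-1$. Let $\|f\|_{(r)}$ be the maximum of $\|f^{(j)}\|_\infty$, $0\le j\le m$, and the Hölder constant of $f^{(m)}$ with exponent $r-m$. The parameter set is
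$$\mathcal F=\Big\{f:[0,1]\to[\delta,\infty)\ :\ \int f=1,\ \|f\|_{(r)}\le M\Big\}.$$
It is convex, and compact in the uniform norm. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $\mathcal F$ and on parameters declared to be fixed.

Let $\mathcal R_n$ be the experiment of observing a random sample $X_1,\ldots,X_n$ from $f$. Given $0=t_0<\cdots<t_N=1$, let $\mathcal G_n$ be the experiment of observing only the class $(t_{i-1},t_i]$ of each $X_j$. This is equivalent to observing the class counts.

Consider two experiments $\mathcal P=(P_f)$ and $\mathcal Q=(Q_f)$. A *procedure* $\Lambda$ is a sub-Markov kernel that does not depend on $f$. It takes an observation of $\mathcal P$ and, using independent random numbers, either rejects or returns an output $Y$. Write $\Lambda P_f(S)$ for the probability that it accepts and $Y\in S$. We say that $\Lambda$ has *zero error* if
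$$\Lambda P_f\le Q_f\quad\text{as measures, for every } f\in\mathcal F.\tag{1}$$
Let $\varrho(\mathcal P,\mathcal Q)$ be the infimum, over such procedures, of the supremum over $f$ of the rejection probability.

Condition (1) holds exactly when $Y$ can be coupled with a variable $Y^*\sim Q_f$ so that $Y=Y^*$ whenever the procedure accepts. To construct $Y^*$, draw it from the normalized measure $Q_f-\Lambda P_f$ after a rejection. Thus $\varrho$ differs from Le Cam's deficiency in that every failure of the coupling must be announced. Equivalently,
$$\mathrm E_f\{\Phi(Y);\ \text{accept}\}\le\int\Phi\,dQ_f\qquad\text{for all }\Phi\ge0.\tag{2}$$
So a test keeps its level, however small, if the null hypothesis is retained whenever the procedure rejects. A confidence set keeps its coverage if all of $\mathcal F$ is reported in that case. We do not require the conditional law given acceptance to equal $Q_f$. That is impossible for grouped data, since different densities have the same class probabilities.

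Two rules follow at once from (1).

* Compositions and independent products of zero-error procedures have zero error, and the bounds on their rejection probabilities add.
* Suppose that $d\tilde Q_f/dQ_f\le e^{U}$ for all $f$, where $U\ge0$ does not depend on $f$. Accepting a draw from $\tilde Q_f$ with probability $e^{-U}$ has zero error for $(Q_f)$, and the rejection probability is at most $\int U\,d\tilde Q_f$.

### 2.2 A piecewise polynomial model

Let $r>1$, and let all classes have width at most a small number $\Delta$. Merge neighbouring classes so that all widths lie in $[\Delta,3\Delta]$. Let $Af$ be the step function equal on each class to the average of $f$ over that class.

Fix an integer $L\ge2$. Collect the classes into consecutive *groups* of $L$, and the groups into consecutive *blocks* of $m+1$. Any classes left over join the last group of the last block. On a block $J$ with groups $J_0,\ldots,J_m$, let $\Pi f$ be the polynomial of degree at most $m$ whose integral over each $J_l$ equals that of $f$. Our approximate model is
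$$\tilde f=\Pi f+(1-L^{-1})A(f-\Pi f).\tag{3}$$
Although $\tilde f$ is unknown, it can be sampled exactly, at a cost of little more than one grouped observation per draw.

**Lemma 1.** *Let $r>1$ and fix $L$. For all sufficiently small $\Delta$, every $f\in\mathcal F$ and every block $J$, the following hold.*

*(i) The function $\tilde f$ is a density, $\int_J(\tilde f-f)=0$, and $|\tilde f-f|\le C\Delta^r$. Inside each class, $|\tilde f'-f'|\le C\Delta^{r-1}$.*

*(ii) There is a rule, not depending on $f$, that reads the classes of independent observations from $f$ conditioned on $J$, stops after $T$ of them, and returns a draw from $\tilde f$ conditioned on $J$. It satisfies*
$$\mathrm ET\le1+C_1/L,\qquad \mathrm Ee^{T/C_1}\le2,$$
*where $C_1$ depends only on $r$.*

### 2.3 The algorithm

Fix $\epsilon\in(0,1)$ and $L\ge4C_1/\epsilon$. Put
$$k=\lfloor(1-\epsilon)n\rfloor,\quad n_1=\lceil(1-\epsilon/2)n\rceil,\quad \nu=\min(k,n-n_1),\quad d_n=4(\nu\Delta)^{-1/2}.$$
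Let $\theta(f)$ be the vector of class probabilities, $\hat\theta(y)$ the vector of relative class frequencies of $y\in[0,1]^k$, and $|\cdot|_1$ the $\ell^1$ norm. With $\ell_f=\log(\tilde f/f)$, define
$$U(y,h)=\sup_{f\in\mathcal F}\Big|\sum_{j=1}^k\ell_f(y_j)-k\int\ell_f\,\tilde h\Big|,$$
$$U(y)=\min\big\{U(y,h):h\in\mathcal F,\ |\theta(h)-\hat\theta(y)|_1\le d_n\big\}.\tag{4}$$
We set $U(y)=\infty$ if there is no such $h$. Otherwise the minimum is attained, by compactness. Both extrema can be taken over countable dense sets, so $U$ is measurable.

**Proposal step.** For $j=1,\ldots,k$, draw $Y_j$ in the block of $X_j$ by the rule of Lemma 1. Feed the rule, in order, with the unused observations among $X_1,\ldots,X_{n_1}$ that lie in this block. Reject if a block runs out of observations.

**Acceptance step.** Let $\hat\theta'$ be the relative class frequencies of $X_{n_1+1},\ldots,X_n$. Reject if $|\hat\theta'-\hat\theta(Y)|_1>2d_n$. Otherwise accept $Y=(Y_1,\ldots,Y_k)$ with probability
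$$\exp\{-U(Y)-C_2\,n^{1/2}\Delta^{r-1/2}\},$$
where $C_2$ is a constant chosen in Section A.3.

The sample is accepted or rejected as a whole. This lets the errors $\ell_f(Y_j)$ cancel within classes, which reduces their total from order $n\Delta^r$ to order $n^{1/2}\Delta^{r-1/2}$.

## 3. The Number of Classes

Put
$$\kappa(k,N)=N^{-r}\min\{k,(kN)^{1/2}\}.$$
The first result holds however many grouped observations are available.

**Theorem 2.** *Let $r>0$. For every partition into $N$ intervals and all $n,k\ge1$,*
$$\varrho(\mathcal G_n,\mathcal R_k)\ge1-e^{-c\,\kappa(k,N)}.$$

**Theorem 3.** *Let $n\ge3$, and let all classes have width at most $\Delta$.*

*(i) If $r\le1$, then $\varrho(\mathcal G_n,\mathcal R_n)\le Cn\Delta^r$.*

*(ii) Let $r>1$ and fix $\epsilon\in(0,1)$. If $k\le(1-\epsilon)n$ and $\Delta\ge(\log n)^2/n$, then*
$$\varrho(\mathcal G_n,\mathcal R_k)\le Cn^{1/2}\Delta^{r-1/2}.$$

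Since $\Delta$ is only an upper bound for the widths, part (ii) also applies to finer partitions. Together the two theorems give the threshold.

**Theorem 4.** *Let $r>0$, and suppose that there are $N=N_n$ equal classes. There exist $k_n$ with $k_n/n\to1$ and $\varrho(\mathcal G_n,\mathcal R_{k_n})\to0$ if and only if*
$$N^{\max(r,\,2r-1)}/n\to\infty .$$
*Moreover, fix $\epsilon\in(0,1)$ and let $k=\lfloor(1-\epsilon)n\rfloor$. If $r\le1$, or if $N\le n/(\log n)^2$, then $\varrho(\mathcal G_n,\mathcal R_k)\asymp\min\{1,\kappa(n,N)\}$ as $n\to\infty$.*

**Remark 3.1.** For $r>1$ there are three different scales. The approximation error $N^{-r}$ falls below the minimax estimation error when $N\gg n^{1/(2r+1)}$. A given perturbation of size $N^{-r}$ becomes undetectable from raw data when $N\gg n^{1/(2r)}$. Zero error needs $N\gg n^{1/(2r-1)}$, because (1) must also hold for a perturbation chosen after the output has been seen.

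**Remark 3.2.** Under the condition of Theorem 4, any estimate designed for raw data can be computed from the output. One example is the maximum Bernstein likelihood estimate. By (2), for any nonnegative loss, its risk given acceptance is at most $1+o(1)$ times its risk for $k_n$ raw observations. This estimate is not the maximizer of the grouped likelihood studied by Guan (2015).

**Remark 3.3.** Some observations must in general be given up. Section A.4 shows that $\varrho(\mathcal G_n,\mathcal R_n)\to1$ for $N=o(n^{1/4})$ equal classes. Hence for $r>5/2$ one cannot always take $k_n=n$ in Theorem 4.

## 4. Simulation to and from Gaussian White Noise

Let $\mathcal W_n$ be the experiment of observing
$$dZ(t)=2\sqrt{f(t)}\,dt+n^{-1/2}dW(t),\qquad 0\le t\le1,\quad Z(0)=0,$$
where $W$ is a standard Brownian motion. The Kullback–Leibler divergences in $\mathcal R_1$ and $\mathcal W_1$ are
$$D_R(f,g)=\int f\log(f/g),\qquad D_W(f,g)=2\int(\sqrt f-\sqrt g)^2.$$
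With infima over $f\ne g$ in $\mathcal F$, define
$$\gamma_{RW}=\inf\frac{D_R(f,g)}{D_W(f,g)},\qquad \gamma_{WR}=\inf\frac{D_W(f,g)}{D_R(f,g)}.$$
The ratio of $f\log(f/g)-f+g$ to $2(\sqrt f-\sqrt g)^2$ extends to a positive continuous function of $f/g$, equal to one at $f/g=1$. So both constants are positive, and both tend to one as $M/\delta\to1$. Letting $g\to f$ along a segment shows that both are at most one.

The next lemma converts a single class count, with a rejection probability small enough to be summed over all classes. For $\beta=1/2$, its first kernel would reduce to the classical representation of a noncentral chi-square as a Poisson mixture. The device of solving for a signed kernel and discarding its negative part was used for approximate simulation by Lou et al. (2024).

**Lemma 5.** *Fix $\beta\in(1/2,1)$. There is $\eta_0>0$ such that, for every $\lambda_0\ge1$ and the parameter set $|\lambda/\lambda_0-1|\le\eta_0$,*
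$$\varrho\big(\mathrm{Poisson}(\lambda),\,\mathrm N(2\sqrt{\beta\lambda},1)\big)+\varrho\big(\mathrm N(2\sqrt\lambda,1),\,\mathrm{Poisson}(\beta\lambda)\big)\le Ce^{-c\lambda_0}.$$

**Theorem 6.** *Fix $\gamma>0$, put $k=\lfloor\gamma n\rfloor$, and let $n\to\infty$.*

*(i) If $r>1$, then*
$$\varrho(\mathcal R_n,\mathcal W_k)\to\begin{cases}0,&\gamma<\gamma_{RW},\\1,&\gamma>\gamma_{RW},\end{cases}\qquad
\varrho(\mathcal W_n,\mathcal R_k)\to\begin{cases}0,&\gamma<\gamma_{WR},\\1,&\gamma>\gamma_{WR}.\end{cases}$$

*(ii) If $r=1$, both quantities have a positive lower limit. If $r<1$, both tend to one.*

By Theorem 3 and composition, the input $\mathcal R_n$ in part (i) may be replaced by grouped data with class widths $o(n^{-1/(2r-1)})$.

## 5. Concluding Remarks

Above the threshold of Theorem 4, a frequency table can replace a raw sample of almost the same size in any finite-sample guarantee of the form (2). Theorem 6 gives the same kind of transfer between samples and white noise when $r>1$, at an explicit cost in sample size.

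The results are for one dimension and for densities bounded away from zero. The procedures use the values of $r,\delta,M$, and we make no claim about their computing time. We have not determined the smallest possible order of $n-k_n$ in Theorem 4, or the behaviour at the two critical ratios in Theorem 6.

## A. Proofs

We use the bounded differences inequality (McDiarmid, 1989). If changing one of $k$ independent variables changes a statistic $S$ by at most $b$, then
$$\mathrm Ee^{s(S-\mathrm ES)}\le e^{s^2kb^2/8}\quad(s\in\mathbb R),\qquad P\{\pm(S-\mathrm ES)\ge x\}\le e^{-2x^2/(kb^2)}.$$

### A.1 Proof of Lemma 1

Let $J$ have length $w$. Then $w$ and the lengths of the groups are comparable to $L\Delta$, with constants depending only on $m$. Interpolate the value $0$ at the group endpoints to the left of $J_l$, and $1$ at those to its right, by a polynomial of degree at most $m+1$. Let $p_l$ be its derivative. Lagrange's formula gives
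$$\Pi f=\sum_lp_l\int_{J_l}f,\qquad \int_Jp_l=1,\qquad |p_l|\le C/w,\qquad |p_l'|\le C/w^2,$$
with $C$ depending only on $m$.

The map $\Pi$ reproduces the Taylor polynomial of $f$ of degree $m$. Hence $e=\Pi f-f$ satisfies $|e|\le Cw^r$, $|e'|\le Cw^{r-1}$ and $\int_Je=0$. Since $\tilde f-f=e-(1-L^{-1})Ae$, part (i) follows.

For (ii), put
$$q_l=Ap_l+L(p_l-Ap_l),\qquad \theta_J=\int_Jf,\qquad \pi_l=\theta_J^{-1}\int_{J_l}f,\qquad g=\sum_l\pi_lq_l.$$
Then $\int_Jg=1$, and (3) becomes
$$\tilde f/\theta_J=(1-L^{-1})Af/\theta_J+L^{-1}g\quad\text{on }J.$$
Because $L|p_l-Ap_l|\le CL\Delta/w^2$, we have $w|q_l|\le B$ for a constant $B\ge1$ depending only on $m$. If $f$ is constant on $J$, then $g=1/w$. In general $\pi_l=|J_l|/w+O(w)$. Thus $1/2\le wg\le3/2$ for small $\Delta$, and $g$ is a density on $J$.

With probability $1-L^{-1}$, the rule reads one observation and returns a uniform point of its class. Otherwise it draws from $g$, by proposing a uniform point $y\in J$ and accepting it with probability $wg(y)/2$, repeatedly until one is accepted.

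It remains to produce a coin with this probability. Given $y$, read an observation. If it lies in $J_l$, toss a coin with success probability $1/2+wq_l(y)/(4B)$. Repeating this gives independent coins with success probability
$$p=\frac12+\frac{wg(y)}{4B}\in I=\Big[\frac12+\frac1{8B},\ \frac12+\frac3{8B}\Big].$$
We use the following result of Nacu and Peres (2005, Theorem 2 and Proposition 21). If $I\subset(0,1)$ is a closed interval and $\Psi:I\to(0,1)$ is real analytic, then a $\Psi(p)$-coin can be simulated from $p$-coins, and the number of tosses has an exponential tail uniformly in $p\in I$. Apply it to $\Psi(p)=2B(p-1/2)$, which equals $wg(y)/2$.

The costs of successive proposals are independent and identically distributed, with a uniform exponential tail. The number of proposals is geometric with mean two. The total cost exceeds $x$ only if more than $cx$ proposals are made, or the first $\lfloor cx\rfloor$ proposals cost more than $x$. For small $c$ both events have exponentially small probability. All these constants depend only on $B$, and this branch is used with probability $1/L$. This proves (ii). ∎

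### A.2 Proof of Theorem 2

All our lower bounds come from one inequality.

**Lemma 7.** *Let $f_0$ and finitely many $f_\sigma$ belong to $\mathcal F$, with mutually absolutely continuous laws in each of $\mathcal P$ and $\mathcal Q$. If $\min_\sigma dP_\sigma/dP_0\ge e^{-u}$ on an event $E$, then*
$$1-\varrho(\mathcal P,\mathcal Q)\le P_0(E^c)+\int\min\Big\{1,\ e^u\min_\sigma\frac{dQ_\sigma}{dQ_0}\Big\}\,dQ_0 .$$

*Proof.* Let $\Lambda$ have zero error. The measure $\Lambda(1_EP_0)$ is at most $Q_0$. It is also at most $e^u\Lambda P_\sigma\le e^uQ_\sigma$ for each $\sigma$. Integrate the minimum of these bounds and add $P_0(E^c)$. ∎

Fix a smooth function $\chi$ supported in $(0,1)$, with $\int\chi=0$ and $\|\chi\|_\infty=1$. For an integer $N'$ put
$$\chi_i(t)=\chi(N't-i+1),\qquad f_0=1,\qquad f_\sigma=1+a\sum_{i=1}^{N'}\sigma_i\chi_i,\qquad \sigma_i\in\{-1,0,1\}.$$
There is $c_0>0$ such that every $f_\sigma$ lies in $\mathcal F$ when $0<a\le c_0N'^{-r}$.

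Let $Y_1,\ldots,Y_k$ be independent and uniform, and put $S_i=\sum_j\chi_i(Y_j)$ and $\lambda=k/N'$. Then $\mathrm ES_i^2=\lambda\|\chi\|_2^2$ and $\mathrm ES_i^4\le C(\lambda+\lambda^2)$. By Hölder's inequality,
$$\mathrm E|S_i|\ge(\mathrm ES_i^2)^{3/2}(\mathrm ES_i^4)^{-1/2}\ge c\min(\lambda,\lambda^{1/2}).\tag{5}$$
For an index set $\mathcal I$, take $\sigma_i=-\operatorname{sign}S_i$ on $\mathcal I$ and $\sigma_i=0$ elsewhere. Since $1+x\le e^x$,
$$\prod_jf_\sigma(Y_j)\le e^{-aS},\qquad S=\sum_{i\in\mathcal I}|S_i|.\tag{6}$$
Changing one $Y_j$ changes $S$ by at most two.

Now take $N'=2N$ and $a=c_0N'^{-r}$. Let $\mathcal I$ index $N$ of the grid cells that have no class boundary in their interior. If $\sigma$ is supported on $\mathcal I$, then $f_\sigma$ and $f_0$ have the same class probabilities. Lemma 7 with $u=0$ gives
$$1-\varrho\le \mathrm Ee^{-aS}\le\exp(-a\mathrm ES+ka^2/2).$$
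Applying it instead to the single vector $\sigma=1_{\mathcal I}$, with $\min(1,x)\le\sqrt x$, gives
$$1-\varrho\le\Big(\int\sqrt{f_\sigma}\Big)^k\le e^{-cka^2}.$$
Use the first bound if $ka^2\le a\mathrm ES$ and the second otherwise. In both cases $1-\varrho\le e^{-ca\mathrm ES}$. By (5), $a\mathrm ES\ge c\,\kappa(k,N)$. ∎

### A.3 Proof of Theorem 3

For (i), replace each observation by a uniform point of its class. This gives a sample from a density bounded by $(1+M\Delta^r/\delta)f$. Accept it with probability $(1+M\Delta^r/\delta)^{-n}$.

For (ii), we may take $k=\lfloor(1-\epsilon)n\rfloor$, since surplus outputs can be dropped. Write $\kappa=n^{1/2}\Delta^{r-1/2}$. We may assume that $\kappa$ is below a small constant, as the claim is otherwise trivial. Then $\Delta$ is small, and $n$ is large because $\kappa\ge n^{1-r}$. In particular,
$$\nu\ge cn,\qquad d_n\le1,\qquad \Delta^r\le\kappa d_n.$$
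We analyse the algorithm of Section 2.3.

*The proposal.* Given the blocks of $X_1,\ldots,X_{n_1}$, their classes are independent with the conditional laws. Extend the list in each block by infinitely many imaginary observations. With these lists the proposal step never rejects, and by Lemma 1 it returns a random sample $\tilde Y$ from $\tilde f$. The actual proposal equals $\tilde Y$ unless a block runs out.

The number $D$ of observations requested in a block $J$ is a sum of a $\mathrm{Binomial}(k,\theta_J)$ number of independent copies of $T$. Since $k\mathrm ET\le(1-3\epsilon/4)n$, for small $s>0$ we have
$$\mathrm Ee^{sD}=\{1+\theta_J(\mathrm Ee^{sT}-1)\}^k\le\exp[n\theta_J\{(1-3\epsilon/4)s+Cs^2\}].$$
The number available is $\mathrm{Binomial}(n_1,\theta_J)$. Compare both numbers with $(1-5\epsilon/8)n\theta_J$ by Chernoff's bound. The probability that some block runs out is at most
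$$2\Delta^{-1}e^{-cn\Delta}\le2ne^{-c(\log n)^2}\le C\kappa.\tag{7}$$

*A bound for frequencies.* There are at most $1/\Delta$ classes. For a random sample of size at least $\nu$, the relative frequencies $\hat\theta$ and their mean $\theta$ therefore satisfy $\mathrm E|\hat\theta-\theta|_1\le(\nu\Delta)^{-1/2}=d_n/4$. By bounded differences,
$$P(|\hat\theta-\theta|_1\ge\tau d_n/2)\le e^{-\tau^2/(2\Delta)},\qquad \tau\ge1.\tag{8}$$

*A bound for the centring in (4).* For $f,h\in\mathcal F$ put $\tau=\max\{1,|\theta(f)-\theta(h)|_1/d_n\}$. We claim that
$$k\Big|\int\ell_f\,\tilde h\Big|\le C_3\kappa\tau.\tag{9}$$
If $\|v\|_{(r)}\le C$ and $0<b\le1$, then
$$\|v'\|_1\le C(b^{-1}\|v\|_1+b^{r-1}).\tag{10}$$
To see this, split $[0,1]$ into $\lceil1/b\rceil$ equal intervals. On each, approximate $v$ by its Taylor polynomial $P$ of degree $m$, and use $\int|P'|\le Cb^{-1}\int|P|$.

For $u=h-f$ we have $\|u\|_1\le\|Au\|_1+3\Delta\|u'\|_1$ and $\|Au\|_1\le\tau d_n$. Applying (10) with $b$ a large fixed multiple of $\Delta$ gives $\|u\|_1\le2\tau d_n+C\Delta^r\le C\tau d_n$. Next apply (10) to $v=u/f$ with $b=d_n^{1/r}$. This gives $\|v'\|_1\le C\tau d_n^{1-1/r}$.

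By Lemma 1(i),
$$\int\ell_f\,\tilde h=\int(\tilde f-f)v+O(\Delta^{2r}).$$
Since $\tilde f-f$ has integral zero on each block, we may subtract from $v$ its block averages. The integral on the right is thus at most $C\Delta^{r+1}\|v'\|_1$ in absolute value. Hence the left side of (9) is at most
$$C\tau n\Delta^{r+1}(n\Delta)^{-(r-1)/(2r)}+Cn\Delta^{2r}=C\tau\kappa^{1+1/r}\Delta^{1/r}+C\kappa^2\Delta,$$
which proves (9).

*Zero error.* Take $C_2=6C_3$. Fix $f\in\mathcal F$ and $y$ with $U(y)<\infty$, and let $h$ attain the minimum in (4). Acceptance of $y$ requires $|\hat\theta'-\theta(h)|_1\le3d_n$, and $\hat\theta'$ is independent of the proposal. So the density of $\Lambda P_f$ at $y$, divided by $\prod_jf(y_j)$, is at most
$$\exp\Big\{\sum_j\ell_f(y_j)-U(y,h)-C_2\kappa\Big\}\,P_f\{|\hat\theta'-\theta(h)|_1\le3d_n\}.$$
By (9), the first factor is at most $e^{C_3\kappa(\tau-6)}$. If $\tau\le6$, the product is at most one. If $\tau>6$, the event in the second factor implies $|\hat\theta'-\theta(f)|_1\ge\tau d_n/2$. By (8), the product is then at most $\exp\{C_3\kappa\tau-\tau^2/(2\Delta)\}\le1$. This proves (1).

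*The rejection probability.* We have $|\theta(\tilde f)-\theta(f)|_1\le C\Delta^r\le d_n/2$. By (8), both $\hat\theta(\tilde Y)$ and $\hat\theta'$ lie within $d_n$ of $\theta(f)$, except with probability at most $2e^{-1/(2\Delta)}\le C\kappa$. When they do, the frequency check is passed and $U(\tilde Y)\le U(\tilde Y,f)$.

On the $i$th class put
$$H_i(t)=\#\{j:t_{i-1}<\tilde Y_j\le t\}-k\int_{t_{i-1}}^t\tilde f,$$
so that $\mathrm E|H_i(t)|\le C(k\Delta)^{1/2}$. By Lemma 1(i), every $g\in\mathcal F$ has $|\ell_g|\le C\Delta^r$ and, inside classes, $|\ell_g'|\le C\Delta^{r-1}$. Integration by parts gives
$$U(\tilde Y,f)\le C\sum_i\Big\{\Delta^r|H_i(t_i)|+\Delta^{r-1}\int_{t_{i-1}}^{t_i}|H_i|\Big\}.$$
Hence $\mathrm EU(\tilde Y,f)\le C\kappa$. Together with (7) and $1-e^{-x}\le x$, this bounds the rejection probability by $C\kappa$. ∎

### A.4 Proof of Theorem 4 and Remark 3.3

We have $\kappa(n,N)=\min\{n/N^r,(n/N^{2r-1})^{1/2}\}$. This tends to zero exactly under the stated condition, so necessity follows from Theorem 2.

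For $r\le1$, sufficiency is Theorem 3(i). For $r>1$, apply Theorem 3(ii) with $\Delta=\max\{1/N,(\log n)^2/n\}$. The bound tends to zero for each fixed $\epsilon$, and hence for some sequence $\epsilon_n\to0$.

The statement on the order follows by comparing Theorems 2 and 3. In the case $r\le1$, $n>N$, we have $\kappa(n,N)\ge1$ and the upper bound is trivial.

For Remark 3.3 take $f_0=1$ and $f_1(t)=1+c(t-1/2)\in\mathcal F$. Under $f_0$, the loglikelihood ratios in $\mathcal G_n$ and $\mathcal R_n$ have means $n\int\log Af_1$ and $n\int\log f_1$, and standard deviations $O(\sqrt n)$. By strong concavity of the logarithm, the first mean exceeds the second by at least $cn/N^2$. This is of larger order than $\sqrt n$. Apply Lemma 7 with $-u$ halfway between the two means. ∎

### A.5 Proof of Lemma 5

Let $G,G'$ be independent standard normal variables with density $\varphi$. Let $He_j(u)=\mathrm E(u+iG)^j$ be the Hermite polynomials. We use the standard identities $\mathrm E\,He_j(u+G)=u^j$ and
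$$\sum_{x\ge0}He_{2x}(u)\frac{t^{2x}}{(2x)!}=e^{-t^2/2}\cosh(ut),\qquad \sum_{x\ge0}He_{2x}(u)\frac{t^x}{x!}=\frac{e^{tu^2/(1+2t)}}{\sqrt{1+2t}},\tag{11}$$
the second for $0\le t<1/2$. All zeros of $He_j$ satisfy $u^2\le4j$. Cramér's inequality gives $|He_j(u)|\le2\sqrt{j!}\,e^{u^2/4}$ (Abramowitz and Stegun, 1964, 22.14.17).

*From Poisson to normal.* Put $s=1-1/(2\beta)\in(0,1/2)$ and $\mu=2\sqrt{\beta\lambda}$. For an input $x$ define
$$K(z\mid x)=2\varphi(z)\frac{x!}{(2x)!}(4\beta s)^xHe_{2x}(z/\sqrt s),\qquad z>0.$$
Its integral is one, because $\mathrm E(G+i\sqrt sG')^{2x}=(1-s)^x(2x)!/(2^xx!)$. By (11), its mean under $\mathrm{Poisson}(\lambda)$ is $\varphi(z-\mu)+\varphi(z+\mu)$, and the last term is at most $e^{-\lambda}$.

The kernel can be negative only where $z^2\le8sx$. There, Cramér's inequality and $\binom{2x}{x}\ge4^x/(2x+1)$ give
$$|K(z\mid x)|\le C\sqrt{2x+1}\,\omega_1^x,\qquad \omega_1=(2\beta-1)e^{2/\beta-2}.$$

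*From normal to Poisson.* Put $a=\beta/4$, $b=1-2a$ and $\mu=2\sqrt\lambda$. For an input $z$ define
$$K(x\mid z)=b^{-1/2}e^{-az^2/b}\frac{(a/b)^x}{x!}He_{2x}(z/\sqrt b),\qquad x=0,1,\ldots.$$
It sums to one by (11), since $a/b<1/2$. The function $b^{-1/2}e^{-az^2/b}\varphi(z-\mu)$ is $e^{-a\mu^2}$ times the $\mathrm N(b\mu,b)$ density. So the mean of the kernel under $\mathrm N(\mu,1)$ is $e^{-a\mu^2}(a\mu^2)^x/x!$, where $a\mu^2=\beta\lambda$.

The kernel can be negative only where $z^2\le8bx$. There,
$$|K(x\mid z)|\le C\omega_2^x,\qquad \omega_2=\frac{\beta}{2-\beta}e^{2-2\beta}.$$

*Removing the negative part.* Both $\omega_1$ and $\omega_2$ are strictly increasing in $\beta\in(1/2,1]$ and equal one at $\beta=1$. Hence both are less than one. The supremum and the total mass of the negative part $K^-$ are therefore at most $Ce^{-cx}$ in the first case and $Ce^{-cz^2}$ in the second. In each case this bound has mean at most $Ce^{-c\lambda}$ under the input law.

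Use the Markov kernel $K^+/\int K^+$. It is at most $K^+=K+K^-$, and it falls short of $K^+$ by total mass $\int K^-$. Let $\bar q_\lambda$ be the density of its output and $q_\lambda$ the target density. For some $c_1>0$ depending only on $\beta$, and every set $\mathcal T$ of possible outputs,
$$\bar q_\lambda\le q_\lambda+Ce^{-c_1\lambda},\qquad \int_{\mathcal T}\bar q_\lambda\ge\int_{\mathcal T}q_\lambda-Ce^{-c_1\lambda}.\tag{12}$$

Let $\eta_0$ be small. In the two cases take, respectively,
$$\mathcal T=\{z:|z-2\sqrt{\beta\lambda_0}|\le4\eta_0\sqrt{\lambda_0}\},\qquad \mathcal T=\{x:|x-\beta\lambda_0|\le2\eta_0\lambda_0\}.$$
For $|\lambda/\lambda_0-1|\le\eta_0$, the target gives $\mathcal T$ probability at least $1-2e^{-c\eta_0^2\lambda_0}$. On $\mathcal T$ we have $q_\lambda\ge c\lambda_0^{-1/2}e^{-C\eta_0^2\lambda_0}$, by Stirling's formula in the Poisson case. These constants do not depend on $\eta_0$. For small enough $\eta_0$, (12) therefore gives $\bar q_\lambda\le(1+Ce^{-c\lambda_0})q_\lambda$ on $\mathcal T$. Reject outputs outside $\mathcal T$, and accept the others with probability $(1+Ce^{-c\lambda_0})^{-1}$. ∎

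### A.6 Proof of Theorem 6(i)

In $\mathcal R_n$ put $F(t)=\#\{j:X_j\le t\}$ and $\psi_f=\log f$. In $\mathcal W_n$ put $F=nZ$ and $\psi_f=2\sqrt f$. In both experiments the loglikelihood ratio of two densities $h$ and $f$ is
$$\int(\psi_h-\psi_f)\,dF.\tag{13}$$
For white noise the quadratic terms cancel because $\int h=\int f$. Also $\|\psi_f\|_{(r)}\le C$ on $\mathcal F$.

*Step 1: local simulation.* Let $\gamma<1$. We show that there is $\eta>0$ such that, for each $h\in\mathcal F$, both rejection probabilities tend to zero when the parameter set is restricted to $\|f-h\|_\infty\le\eta$.

Choose $\beta$ with $\max(\gamma,1/2)<\beta<1$, and put $\eta=\delta\eta_0$. Use $N=\lceil n/(\log n)^2\rceil$ equal classes, with averaging operator $A$. We apply Lemma 5 in each class, with $\lambda_0$ computed from $h$. Since $\lambda_0\ge c(\log n)^2$, the sum of the $N$ rejection probabilities tends to zero.

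Starting from $\mathcal R_n$, keep a $\mathrm{Poisson}(k/\beta)$ number of observations, and reject if this number exceeds $n$. This simulates independent Poisson class counts with means $k\theta_i(f)/\beta$, with zero error and vanishing rejection probability. Lemma 5 converts them into independent $\mathrm N(2\sqrt{k\theta_i(f)},1)$ variables. Divide these by $\sqrt{kN}$ and use them as the increments of a path over the classes. Interpolate linearly and add independent Brownian bridges multiplied by $k^{-1/2}$. The result is $\mathcal W_k$ at the density $\bar f=Af$.

Starting from $\mathcal W_n$, the rescaled increments are independent $\mathrm N(2\sqrt{\lambda_i},1)$ variables, where $\lambda_i$ is the value of $(n/N)(A\sqrt f)^2$ on the $i$th class. Convert them into $\mathrm{Poisson}(\beta\lambda_i)$ counts, and place that many uniform points in each class. Return $k$ of the points in random order, and reject if there are fewer than $k$. Since $\sum_i\beta\lambda_i=\beta n\{1+o(1)\}$, this rejection probability tends to zero. The result is $\mathcal R_k$ at the density $\bar f=(A\sqrt f)^2/\int(A\sqrt f)^2$.

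It remains to pass from $\bar f$ to $f$. Since $f$ is Lipschitz and bounded below, a second-order Taylor expansion shows that in both cases $\psi_{\bar f}-A\psi_f$ is a step function of size $O(N^{-2})$. Let $F$ now refer to the output, and let $V$ be $F$ minus its linear interpolant at the class boundaries. Integration by parts gives $\int(A\psi-\psi)\,dF=\int\psi'V$. By (13), the loglikelihood ratio of $\bar f$ and $f$ is at most
$$U=CN^{-2}\sum_i|F(t_i)-F(t_{i-1})|+C\sup_{\|\psi\|_{(r)}\le1}\Big|\int\psi'V\Big|,$$
which does not depend on $f$. By the second rule of Section 2.1, it suffices to show that $\mathrm EU\to0$ uniformly under $\bar f$.

The first term has mean $O(k/N^2)$. For the second, note that $\mathrm EV(t)^2\le Ck/N$. Also $\mathrm EV(s)V(t)=0$ when $s$ and $t$ lie in different classes, because the pieces of $V$ are centred and independent given the increments. Split $[0,1]$ into $B=\lceil\sqrt N\rceil$ equal intervals $J$, and put $\alpha=\min(r-1,1)>0$. Replacing $\psi'$ by a constant on each $J$ bounds the supremum by
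$$CB^{-\alpha}\int|V|+\sum_J\Big|\int_JV\Big|.$$
Since $\mathrm E(\int_JV)^2\le Ck/(BN^2)$, the mean of this expression is at most
$$C(k/N)^{1/2}\{B^{-\alpha}+(B/N)^{1/2}\}.$$
This tends to zero because $k/N\le(\log n)^2$.

*Step 2: global simulation.* Write $P,Q$ for the input and output laws, $D_P,D_Q$ for their divergences, and $\gamma^*=\inf D_P/D_Q\le1$. Let $\gamma<\gamma'<\gamma^*$. Split the input into independent parts of sizes $n_1=\lceil n\gamma/\gamma'\rceil$ and $n-n_1$. For white noise this is done by adding and subtracting suitable multiples of an independent Brownian motion.

We have $k\le\gamma'n_1$, and the size of an output can be reduced by dropping observations or adding noise. So Step 1 supplies $\eta>0$ and local procedures $\Lambda_h$ acting on the first part. By compactness there is $d>0$ such that
$$n_1D_P(h,f)-kD_Q(h,f)\ge n_1(1-\gamma'/\gamma^*)D_P(h,f)\ge2n_1d\tag{14}$$
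whenever $h,f\in\mathcal F$ and $\|h-f\|_\infty\ge\eta$.

Let $E_h$ be the input event $\|F-\mathrm E_hF\|_\infty\le\zeta n_1$, and $T_h$ the output event $\|F-\mathrm E_hF\|_\infty\le\zeta k$. Integrate by parts in (13). For small fixed $\zeta$ and all $f\in\mathcal F$,
$$\frac{dP_f}{dP_h}\le e^{-n_1\{D_P(h,f)-d\}}\ \text{ on }E_h,\qquad \frac{dQ_h}{dQ_f}\le e^{k\{D_Q(h,f)+d\}}\ \text{ on }T_h.$$
Modify $\Lambda_h$ by rejecting unless the input lies in $E_h$ and the output lies in $T_h$. The modified procedure still satisfies (1) when $\|f-h\|_\infty\le\eta$. For every other $f$, its output measure is at most
$$e^{-n_1\{D_P(h,f)-d\}}\,1_{T_h}Q_h\le Q_f,$$
by (14) and $k\le n_1$. It therefore has zero error on all of $\mathcal F$.

Choose $\eta'\le\eta$ so small that $\|f-h\|_\infty\le\eta'$ changes the mean path per observation by at most $\zeta/2$ in both experiments. For such $f$, the events $E_h$ and $T_h$ have probability tending to one uniformly. This follows from the uniform Glivenko–Cantelli theorem and from $n^{-1/2}\|W\|_\infty\to0$. So the modified procedure has vanishing rejection probability at these $f$.

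Finally, use the second part of the input to choose $\hat h$ from a fixed finite $\eta'/3$-net of $\mathcal F$. A histogram with fixed narrow classes, or the corresponding increments of $Z$, estimates $f$ within $\eta'/3$ in the uniform norm, with probability tending to one uniformly. The nearest point $\hat h$ of the net is then within $\eta'$ of $f$. Run the modified $\Lambda_{\hat h}$. Since $\hat h$ is independent of the first part, (1) is preserved, and $\varrho\to0$.

*Step 3: the converse.* If $\gamma>\gamma^*$, choose $f_0,f_1\in\mathcal F$ and a number $d$ with $D_P(f_0,f_1)<d<\gamma D_Q(f_0,f_1)$. Apply Lemma 7 with the single alternative $f_1$, with $u=nd$ and $E=\{dP_1/dP_0\ge e^{-u}\}$. Both terms tend to zero by the law of large numbers, so $\varrho\to1$. ∎

### A.7 Proof of Theorem 6(ii)

Use the densities $f_\sigma$ of Section A.2 with $N'=Lk$ and $a=\tau/N'$, where $L$ is a large fixed integer. If $r=1$, take $\tau=c_0$. If $r<1$, any fixed $\tau>0$ is allowed for large $n$. Below, $c$ and $C$ do not depend on $L$ or $\tau$.

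Under $f_0$, the variables $G_i=\sqrt{N'}\int\chi_i\,dW/\|\chi\|_2$ are independent and standard normal. For $\nu=n$ or $\nu=k$, the loglikelihood ratio of $f_\sigma$ and $f_0$ in $\mathcal W_\nu$ is
$$a\|\chi\|_2(\nu/N')^{1/2}\sum_i\sigma_iG_i+o_P(1),\quad\text{uniformly in }\sigma.\tag{15}$$
Indeed, $2\sqrt{1\pm a\chi_i}-2=\pm a\chi_i+O(a^2)$ on the $i$th cell. The absolute values of the $2N'$ stochastic remainder terms have total mean $O(a^2\sqrt{\nu N'})=o(1)$. The quadratic term is $O(\nu a^2)=o(1)$.

*From $\mathcal R_n$ to $\mathcal W_k$.* Every input likelihood ratio is at least $(1-a)^n$. For large $n$ this exceeds $e^{-u}$ with $u=2\tau/(\gamma L)$. In (15) take $\sigma_i=-\operatorname{sign}G_i$. With probability tending to one, the smallest output likelihood ratio is at most $e^{-v}$, where $v=c\tau L^{-1/2}$.

*From $\mathcal W_n$ to $\mathcal R_k$.* Use only those $\sigma$ that have at most $k$ nonzero entries. With probability tending to one, all of them satisfy
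$$\Big|\sum_i\sigma_iG_i\Big|\le k^{3/4}\Big(\sum_iG_i^4\Big)^{1/4}\le k(4L)^{1/4}.$$
By (15), with probability tending to one all input likelihood ratios are at least $e^{-u}$, where $u=C\tau\gamma^{-1/2}L^{-5/4}$.

The vector $\sigma$ in (6), with $\mathcal I=\{1,\ldots,N'\}$, has at most $k$ nonzero entries. By (5) and bounded differences, $S\ge ck$ with probability tending to one. The smallest output likelihood ratio is then at most $e^{-v}$, where $v=c\tau/L$.

In both directions we can fix $L$, independently of $\tau$, so that $v-u\ge c'\tau$ for some $c'>0$. Lemma 7 gives $\liminf\varrho\ge1-e^{-c'\tau}$. This is positive when $r=1$. When $r<1$, let $\tau\to\infty$. ∎

## References

Abramowitz, M. and Stegun, I. A. (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Blackwell, D. (1953). Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 265–272.

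Brown, L. D., Carter, A. V., Low, M. G. and Zhang, C.-H. (2004). Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. *Ann. Statist.* 32, 2074–2097.

Brown, L. D. and Zhang, C.-H. (1998). Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.* 26, 279–287.

Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* 30, 708–730.

Farooq, M. U., Fritz, T., Haapasalo, E. and Tomamichel, M. (2024). Matrix majorization in large samples. *IEEE Trans. Inform. Theory* 70; arXiv:2301.07353.

Guan, Z. (2015). Bernstein polynomial model for grouped continuous data. arXiv:1506.06330.

Hall, P. (1982). The influence of rounding errors on some nonparametric estimators of a density and its derivatives. *SIAM J. Appl. Math.* 42, 390–399.

Holtz, O., Nazarov, F. and Peres, Y. (2011). New coins from old, smoothly. *Constr. Approx.* 33, 331–363.

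Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 213–219.

Le Cam, L. (1964). Sufficiency and approximate sufficiency. *Ann. Math. Statist.* 35, 1419–1455.

Li, Z. and Liu, T. (2026). Ranking experiments under sequential sampling. arXiv:2608.19897.

Lindley, D. V. (1950). Grouping corrections and maximum likelihood equations. *Proc. Cambridge Philos. Soc.* 46, 106–110.

Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. arXiv:2402.07717.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, 148–188. Cambridge University Press.

Mu, X., Pomatto, L., Strack, P. and Tamuz, O. (2021). From Blackwell dominance in large samples to Rényi divergences and back again. *Econometrica* 89, 475–506.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.* 15, 93–115.

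Nussbaum, M. (1996). Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.* 24, 2399–2430.

Tallis, G. M. (1967). Approximate maximum likelihood estimates from grouped data. *Technometrics* 9, 599–606.
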